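\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Iobs}{I_{\mathrm{obs}}}
\newcommand{\Icom}{I_{\mathrm{com}}}
\newcommand{\ts}{\theta^*}
\newcommand{\eps}{\varepsilon}

\title{Expectation-Maximization as a Self-Tuning Relaxation Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\subjclass[2020]{Primary 62F10, 65B99; Secondary 65K10, 65F10, 37C25}
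\keywords{EM algorithm, relaxation operator, spectral gap, likelihood gain,
adaptive momentum, square-root acceleration}

\begin{abstract}
Near a nondegenerate maximizer the EM algorithm contracts at the rate
$1-\lambda_*$, where $\lambda_*$ is the spectral gap of its relaxation
operator. Nesterov momentum improves this to $1-\sqrt{\lambda_*}$, but the
right momentum depends on the unknown gap. We prove that two consecutive
likelihood gains are enough to set it. If $R_k^2$ is the log-likelihood
gained by the $k$th EM step, the rule is
\[
\beta_k=\frac{R_k}{2R_{k-1}-R_k}.
\]

With the usual ascent test the method is monotone and uses one EM step per
iteration. On \emph{every} run that converges to a nondegenerate maximizer,
the error ratio tends to exactly $1-\sqrt\lambda$ for an eigenvalue
$\lambda\ge\lambda_*$ of the relaxation operator. No concavity, genericity
or closeness of the starting point is assumed. We also prove dimension-free
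finite-time bounds. In linear models the speedup needs no gap: for every
spectrum and every starting point, about $\sqrt N$ iterations do the work
of $N$ EM steps, and the method matches, up to logarithms, every stable
polynomial accelerator tuned in hindsight.

No bounded momentum schedule fixed in advance attains the square-root rate
for all gaps, and the recently proposed Geo-Adaptive rule has an attracting
cycle with speedup only $3/2$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The expectation--maximization (EM) algorithm \cite{DLR} is simple, needs no
tuning, and never decreases the likelihood. It is slow when most of the
information is missing. An ideal accelerator would remove this weakness and
keep the three virtues.

Wang \cite{Wang} approaches the problem through the relaxation operator
$\cG=I-DT(\ts)$ of the EM map $T$ and its smallest eigenvalue $\lambda_*$.
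His G-Accelerator uses the momentum
\begin{equation}\label{eq:betastar}
\beta^*=\frac{1-\sqrt{\lambda_*}}{1+\sqrt{\lambda_*}}
\end{equation}
and has the local rate $1-\sqrt{\lambda_*}$, but it needs a separate
spectral computation. His Geo-Adaptive accelerator reads the gap off the
trajectory at no cost, but it comes without a convergence rate. This leaves
the question whether a free reading of the trajectory can deliver the
square-root rate.

The difficulty is feedback. Once the measured contraction is used to
accelerate, it no longer measures the contraction of EM. The iteration is
then nonlinear even when $T$ is linear, and the measurement can be
dominated by any mixture of oscillating modes.

We answer the question by making two choices. First, a well-accelerated
trajectory contracts at the rate $\rho=1-\sqrt{\lambda_*}$, so the measured
value of $1-\rho$ should replace $\sqrt{\lambda_*}$ in \eqref{eq:betastar}.
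This gives $\beta=\rho/(2-\rho)$. Second, we measure $\rho$ by the
likelihood gains of the EM steps taken from the extrapolated points. By the
local energy law of \cite{Wang}, the gain is a squared norm in which $\cG$
is self-adjoint.

With these choices the feedback loop has an exact symmetry. Dividing the
trajectory by its slowest mode produces a trajectory of the same rule for a
problem with no gap. It is therefore enough to prove that the rule is
stable without a gap, and this follows from a short energy identity. The
identity also shows that the iteration recovers from any momentum inherited
from the nonlinear phase.

\paragraph{Relation to prior work.}
Monotonicity and the local rate of EM are classical \cite{DLR,Louis,Wu}.
Established accelerators include conjugate gradients \cite{JJ}, SQUAREM
\cite{VR} and quasi-Newton methods \cite{ZAL}. On an exactly quadratic
problem, conjugate gradients is at least as fast as the method studied
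here. It uses line searches, however, and does not recover its finite
termination after a wrong initial direction \cite{CW}. The momentum
\eqref{eq:betastar} is Nesterov's \cite{Nesterov}; see \cite{DH} for its
optimality among constant momenta.

Tuning an iteration by residual ratios is an old idea \cite{HY}, used
recently for the power method in \cite{APZ}. The closest work is that of
Hu, Pollock, Xue and Zhu \cite{HPXZ}, who proposed the formula
$\rho/(2-\rho)$ for Nesterov's method on quadratics. They prove that
$\rho_k$ tends to the accelerated rate when $\rho_k$ is defined as the
exact spectral radius of the current iteration matrix. For their computable
estimator they give numerical evidence and leave the analysis open. That
estimator stacks two residuals at the unextrapolated points. Ours is taken
at the extrapolated points, which is what creates the symmetry, and we make
no claim about their variant.

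For convex objectives with a gradient oracle, restart schemes attain the
square-root order without knowing the strong convexity parameter
\cite{AST,LOZ}, and recent restart-free methods use additional searches
\cite{KVDG,KDG}. Whether the parameter can be estimated efficiently without
restarts is asked in \cite{AST}. Barr\'e, Taylor and d'Aspremont \cite{BTA}
obtain a partial acceleration when the optimal value is known. Cavalcanti,
Lessard and Wilson \cite{CLW} prove local acceleration with a loss in the
exponent, under assumptions on the starting direction and on the position
of their estimates relative to the spectrum. Theorem~\ref{thm:tuning} has
neither the loss nor these assumptions. Our ascent test is the familiar one
of \cite{VR,OC}. Dividing by a positive solution is the classical
ground-state transform of Sturm oscillation theory.

\paragraph{Organization of the paper.}
Section~\ref{sec:setup} defines the accelerator and states the results.
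Section~\ref{sec:energy} derives the symmetry and the energy identity, and
Section~\ref{sec:convergence} turns them into rates.
Section~\ref{sec:scalar} compares accelerators exactly in one dimension.
Section~\ref{sec:discussion} discusses limitations. The main theorems are
proved in Appendix~\ref{app:proofs}.

\section{Setup and Main Results}
\label{sec:setup}

\subsection{Framework and the gain accelerator}

Let $\ell$ be the observed log-likelihood on $\Theta\subset\bbR^d$, let $Q$
be the EM auxiliary function, and let $T:\Theta\to\Theta$ be the EM map.
Write $p_\theta$ for the posterior law of the latent variable. The
\emph{gain} of the EM step from $\theta$ is
\[
\cE(\theta):=\ell(T(\theta))-\ell(\theta)
=\bigl[Q(T(\theta)\mid\theta)-Q(\theta\mid\theta)\bigr]
+\KL(p_\theta\,\|\,p_{T(\theta)})\ \ge0 .
\]

\begin{assumption}[Nondegenerate maximizer]\label{ass:reg}
The point $\ts$ is an interior fixed point of $T$, and $T$ is
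differentiable at $\ts$. There are symmetric matrices
$0\prec\Iobs\preceq\Icom$ such that
\[
\ell(\ts+u)=\ell(\ts)-\tfrac12u^\top\Iobs u+o(|u|^2),\qquad
M:=DT(\ts)=I-\Icom^{-1}\Iobs .
\]
\end{assumption}

For regular models this is the missing-information principle
\cite{DLR,Louis}. We use only Assumption~\ref{ass:reg} and $\cE\ge0$, so
the results also apply to gradient ascent and to smooth minorize--maximize
algorithms with these two properties.

The relaxation operator $\cG=I-M$ has its spectrum in $[\lambda_*,1]$,
where $\lambda_*>0$ is its smallest eigenvalue. Throughout, $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ refer to the \emph{gain norm}
\[
\|u\|^2:=\tfrac12u^\top\Icom(2\cG^2-\cG^3)u
=\tfrac12u^\top\Iobs(I-M^2)u .
\]
In this norm $M$ is self-adjoint and $0\preceq M\preceq(1-\lambda_*)I$. We
write $\pi_m$ for the orthogonal projection onto $\ker(M-mI)$, and put
\[
F(u):=\tfrac12u^\top\Iobs u=\langle u,(I-M^2)^{-1}u\rangle .
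\]
Since $F(u)-F(Mu)=\|u\|^2$, for every $\eps>0$ there is $r>0$ such that
$\|u\|\le r$ implies $\ts+u\in\Theta$ and
\begin{equation}\label{eq:acc}
\begin{gathered}
\|T(\ts+u)-\ts-Mu\|\le\eps\|u\|,\qquad
\bigl|\cE(\ts+u)-\|u\|^2\bigr|\le\eps\|u\|^2,\\
\bigl|\ell(\ts)-\ell(\ts+u)-F(u)\bigr|\le\eps\|u\|^2 .
\end{gathered}
\end{equation}
The model is \emph{linear} if $\Theta=\bbR^d$ and \eqref{eq:acc} holds
everywhere with $\eps=0$. Identifiable Gaussian latent-variable models with
known covariances and means linear in $\theta$ are of this kind.

\begin{definition}[Gain accelerator]\label{def:alg}
Put $y_0=\theta_0$. At step $k\ge0$ compute
\[
\theta_{k+1}=T(y_k),\qquad R_k=\sqrt{\ell(\theta_{k+1})-\ell(y_k)},
\]
and stop if $R_k=0$. If $k\ge1$ and $\rho_k:=R_k/R_{k-1}\le3/2$, form
\[
\beta_k=\frac{\rho_k}{2-\rho_k},\qquad
\hat y_{k+1}=\theta_{k+1}+\beta_k(\theta_{k+1}-\theta_k).
\]
If this point lies in $\Theta$ and $\ell(\hat y_{k+1})\ge\ell(\theta_{k+1})$,
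set $y_{k+1}=\hat y_{k+1}$ and call step $k$ a \emph{momentum step}. In all
other cases set $y_{k+1}=\theta_{k+1}$ and call step $k$ \emph{plain}. The
\emph{free iteration} is the same method without the likelihood test.
\end{definition}

An iteration costs one EM step and two likelihood evaluations. It uses no
gradient, inner product or information matrix. The momentum is allowed to
exceed $1$. We write $x_k=y_k-\ts$, and in all bounds a run that has
stopped is continued as a constant sequence. The letters $c,C$ denote
positive absolute constants.

\subsection{Main theorems}

The first theorem concerns arbitrary starting points.

\begin{theorem}[Self-tuning]\label{thm:tuning}
The gain accelerator satisfies
$\ell(y_{k+1})\ge\ell(\theta_{k+1})\ge\ell(y_k)$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\{\ell\ge\ell(\theta_0)\}$ is compact, that $T$ and
$\ell$ are continuous on it, and that $\cE$ vanishes at only finitely many
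of its points, all fixed by $T$. Then $y_k$ converges to one of these
points.
\item Suppose that a run does not stop and converges to a point $\ts$
satisfying Assumption~\ref{ass:reg}. Then $\cG$ has an eigenvalue
$\lambda\ge\lambda_*$ such that
\[
\lim_{k\to\infty}\frac{\|y_{k+1}-\ts\|}{\|y_k-\ts\|}
=\lim_{k\to\infty}\rho_k=1-\sqrt\lambda,\qquad
\lim_{k\to\infty}\beta_k=\frac{1-\sqrt\lambda}{1+\sqrt\lambda}.
\]
If $\lambda<1$, only finitely many steps are plain.
\item In a linear model, $\lambda$ is the smallest eigenvalue of $\cG$
whose eigenspace is not orthogonal to $\theta_0-\ts$. In particular
$\lambda=\lambda_*$ outside a proper affine subspace of starting points.
\end{enumerate}
\end{theorem}

The second theorem gives finite-time bounds. They do not depend on the
dimension, on the spacing of the eigenvalues, or on the starting direction.

\begin{theorem}[Finite-time square-root rate]\label{thm:finite}
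Let Assumption~\ref{ass:reg} hold.
\begin{enumerate}[label=(\roman*)]
\item In a linear model, every step $k\ge1$ of the free iteration is a
momentum step, and
\[
R_k\le R_0\,\min\Bigl\{(1-\lambda_*)^k,\
\frac{4}{\sqrt{\lambda_*}}\bigl(1-\sqrt{\lambda_*}\bigr)^k\Bigr\}.
\]
\item Let $0<\lambda\le\min\{\lambda_*,1/2\}$. Suppose that \eqref{eq:acc}
holds for $\|u\|\le r$ with $\eps\le c\lambda^{3/2}$, and that
$\|\theta_0-\ts\|\le r/10$. Then the free iteration and the gain
accelerator satisfy, respectively,
\[
R_k\le\frac{6}{\sqrt\lambda}\bigl(1-\sqrt{\lambda/2}\bigr)^kR_0
\qquad\text{and}\qquad
R_k\le2\exp\Bigl(-\frac{ck\sqrt\lambda}{\log(1/\lambda)}\Bigr)R_0 .
\]
\end{enumerate}
\end{theorem}

Bounds in terms of $\lambda_*$ say little when the gap is extremely small.
The third theorem does not involve the gap. Let
\[
F_\Lambda:=\sum_{m\ge1-\Lambda}F(\pi_mx_0)
\]
be the part of the initial likelihood deficit carried by the eigenvalues of
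$\cG$ that are at most $\Lambda$.

\begin{theorem}[Square-root law on every instance]\label{thm:gapfree}
In a linear model the gain accelerator satisfies, simultaneously for all
$k\ge0$ and $0<\Lambda\le1/2$,
\begin{equation}\label{eq:gapfree}
F(x_k)\le CF_\Lambda+\frac C\Lambda
\exp\Bigl(-\frac{ck\sqrt\Lambda}{\log(1/\Lambda)}\Bigr)F(x_0).
\end{equation}
Consequently, for every $0<\tau<1$:
\begin{enumerate}[label=(\roman*)]
\item if $N\ge2$ and $k\ge C\sqrt N\,\log N\,\log(N/\tau)$, then
\[
\ell(\ts)-\ell(y_k)\le C\bigl[\ell(\ts)-\ell(T^N(\theta_0))\bigr]
+\tau\bigl[\ell(\ts)-\ell(\theta_0)\bigr];
\]
\item if $n\ge2$ and $k\ge Cn\log n\,\log(n/\tau)$, then
$F(x_k)\le C\,F(q(M)x_0)+\tau F(x_0)$ for every polynomial $q$ of degree at
most $n$ with $q(1)=1$ and $|q|\le1$ on $[0,1]$.
\end{enumerate}
\end{theorem}

The polynomials in (ii) describe all affine combinations of
$\theta_0,T(\theta_0),\dots,T^n(\theta_0)$ that are \emph{stable}, meaning
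that they amplify no possible mode. The competitor may be chosen with full
knowledge of $M$ and $x_0$.

\begin{remark}
Theorem~\ref{thm:finite}(i) uses only that $R_k=\|x_k\|$ for some Euclidean
norm in which $M$ is self-adjoint. It therefore also holds for Nesterov's
method with step $1/L$ on an $L$-smooth, strongly convex quadratic $f$,
with $R_k$ the Euclidean norm of $\nabla f(y_k)$.
\end{remark}

\section{The Momentum Rule: Rescaling Symmetry and Energy Identity}
\label{sec:energy}

\paragraph{The normalized recursion.}
Put $w_k=x_k/R_k$ and
\[
(e_k,g_k)=
\begin{cases}
(2w_k-w_{k-1},\ 2-\rho_k)&\text{at a momentum step},\\
(w_k,\ 1)&\text{at a plain step}.
\end{cases}
\]
At a momentum step,
$(2-\rho_k)x_{k+1}=2(\theta_{k+1}-\ts)-\rho_k(\theta_k-\ts)$. Divide by
$R_k$ and use $\rho_k/R_k=1/R_{k-1}$. For both kinds of step we obtain
\begin{equation}\label{eq:norm}
N_kw_{k+1}=Me_k+\xi_k,\qquad N_k:=g_k\rho_{k+1},
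\end{equation}
where $\xi_k$ collects the nonlinear terms. Call step $k$
\emph{$\eps$-accurate} if $\|\xi_k\|\le\eps$ and both $\|w_k\|$ and
$\|w_{k+1}\|$ are within $\eps$ of $1$. In a linear model every step is
$0$-accurate. If $x_{k-1},x_k,x_{k+1}$ lie in a ball on which
\eqref{eq:acc} holds with small $\eps$, then step $k$ is $C\eps$-accurate.

\paragraph{Rescaling to a level $z$.}
Fix $z>0$ that is not an eigenvalue of $M$, and define the quadratic form
\[
|u|_z^2:=\langle u,M(zI-M)^{-1}u\rangle .
\]
It is the square of a seminorm if $z>\|M\|$, and may be indefinite
otherwise. Starting from $\sigma_0=1$, put
\begin{equation}\label{eq:level}
v_k=\sigma_ke_k-w_k,\qquad s_k=1-|v_k|_z^2,\qquad
a_{k+1}=\frac{\sigma_kN_k}{z}.
\end{equation}
As long as $a_{k+1}<2$, continue with $\sigma_{k+1}=1/(2-a_{k+1})$ if step
$k+1$ is a momentum step, and with $\sigma_{k+1}=1$ if it is plain. Then
\begin{equation}\label{eq:step}
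a_{k+1}w_{k+1}=\frac Mz(w_k+v_k)+\frac{\sigma_k}{z}\xi_k .
\end{equation}
Moreover $v_{k+1}=0$ at a plain step, while at a momentum step $v_{k+1}$
equals
\[
\hat v_{k+1}:=\frac{a_{k+1}w_{k+1}-w_k}{2-a_{k+1}} .
\]
At level $z=1$ we have $a_k=\rho_k$ and
$\hat v_k=\beta_k(x_k-x_{k-1})/R_k$. At a general level, $a_k$ and $v_k$
are the ratio and the normalized momentum of the same rule applied to
$M/z$. This is the symmetry.

To compare levels, let $b_k$ be the momentum actually used, namely
$\beta_k$ or $0$. Define polynomials by $q_{-1}=q_0=1$ and
\begin{equation}\label{eq:poly}
q_{k+1}(m)=m\bigl[(1+b_k)q_k(m)-b_kq_{k-1}(m)\bigr].
\end{equation}
Then $q_k(1)=1$, and $x_k=q_k(M)x_0$ in a linear model. The positive
numbers $t_k:=\rho_k/a_k$ satisfy $t_1=z$ and
\begin{equation}\label{eq:t}
t_{k+1}=\frac{z}{g_k\sigma_k}=z-zb_k\,\frac{1-t_k}{t_k}.
\end{equation}
Comparison with \eqref{eq:poly} gives $q_k(z)=t_1\cdots t_k$. Thus the
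condition $a_k<2$ keeps a mode with eigenvalue $z$ from changing sign. If
$z<1$, then \eqref{eq:t} also gives $t_k\le z$ by induction.

\begin{lemma}[Energy identity]\label{lem:energy}
Let $\|w\|=1$ and let $v$ be arbitrary. Put $p=M(w+v)/z$, $a=\|p\|$ and
$\Delta=p-w$. Then
\begin{align}
|\Delta|_z^2+a^2+\|\Delta\|^2+|v-\Delta|_z^2&=1+|v|_z^2,\label{eq:E1}\\
(2-a)^2-|\Delta|_z^2
&=1-|v|_z^2+2(1-a)^2+\|\Delta\|^2+|v-\Delta|_z^2,\label{eq:E2}\\
|v-\Delta|_z^2&=\sum_{m>0}\Bigl(\frac zm-1\Bigr)\|\pi_mp\|^2 .\label{eq:E3}
\end{align}
\end{lemma}

\begin{proof}
Since $v-\Delta=(zI-M)(w+v)/z$, we have $M(zI-M)^{-1}(v-\Delta)=p$. This
gives \eqref{eq:E3} and
\[
|v|_z^2=|\Delta|_z^2+2\langle\Delta,p\rangle+|v-\Delta|_z^2 .
\]
Now $2\langle\Delta,p\rangle=a^2-1+\|\Delta\|^2$ yields \eqref{eq:E1}, and
$(2-a)^2+a^2-2=2(1-a)^2$ yields \eqref{eq:E2}.
\end{proof}

Suppose that the model is linear, $z>\|M\|$ and $s_k\ge0$. Since
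$1/(2-a)\ge a$ for $a<2$, the lemma gives
\begin{equation}\label{eq:exact}
a_{k+1}\le\sqrt2,\qquad |a_{k+1}w_{k+1}-w_k|_z\le\sqrt2,\qquad
1\ge s_{k+1}\ge1-|\hat v_{k+1}|_z^2\ge a_{k+1}^2s_k .
\end{equation}
As $s_0=1$, these bounds hold for all $k$. Hence $a_1\cdots a_k\le1$, that
is,
\begin{equation}\label{eq:dominate}
R_k\le q_k(z)R_0\qquad(z>\|M\|).
\end{equation}
The positive terms discarded from \eqref{eq:E2} are large enough to absorb
errors.

\begin{lemma}[Perturbed step]\label{lem:robust}
There is an absolute constant $c_0>0$ with the following property. Let
$0\preceq M\preceq\mu I$ with $0<\mu\le1$, and let $z=\mu(1+\eta)$ with
$0<\eta\le5$. Suppose that step $k$ is $\eps$-accurate with
$\eps\le c_0\mu\eta^{3/2}$. Let $\sigma_k\in(0,2]$ be any number for which
\eqref{eq:level} gives $s_k\ge0$. Then
\[
a_{k+1}\le\frac32,\qquad\sigma_{k+1}\le2,\qquad
s_{k+1}\ge1-|\hat v_{k+1}|_z^2\ge a_{k+1}^2s_k+\frac\eta{16}.
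\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:energy} with $w=w_k/\|w_k\|$ and $v=v_k$. By
\eqref{eq:E1}, both $a$ and $|\Delta|_z$ are at most $\sqrt2$. By
\eqref{eq:E2}, \eqref{eq:E3} and $\|\Delta\|\ge|1-a|$,
\[
(2-a)^2-|\Delta|_z^2\ge s_k+3(1-a)^2+\eta a^2
\ge s_k+\frac{3\eta}{3+\eta}\ge s_k+\frac{3\eta}8 .
\]
By \eqref{eq:step}, $\|a_{k+1}w_{k+1}-p\|\le C\eps/\mu$. Since
$|u|_z\le\|u\|/\sqrt\eta$, it follows that
\[
|a_{k+1}-a|\le Cc_0\eta,\qquad
|a_{k+1}w_{k+1}-w_k-\Delta|_z\le Cc_0\eta .
\]
For small $c_0$ we obtain $a_{k+1}\le3/2$ and
$(2-a_{k+1})^2-|a_{k+1}w_{k+1}-w_k|_z^2\ge s_k+\eta/4$. Divide by
$(2-a_{k+1})^2$, which is at most $\min\{4,a_{k+1}^{-2}\}$.
\end{proof}

\section{Convergence Analysis: From Stability to Acceleration}
\label{sec:convergence}

\subsection{Absence of oscillation forces the square-root rate}

Slow progress makes the rule choose a large momentum, and a persistently
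large momentum would make the slowest mode change sign. The next lemma
quantifies this.

\begin{lemma}\label{lem:rate}
Let $z=1-\delta^2$ with $0<\delta<1$. Suppose that step $j$ is plain, that
steps $j+1,\dots,j+n-1$ are momentum steps, and that $\rho_i<2$ and $a_i<2$
at level $z$ for $j<i\le j+n$. Then
\[
R_{j+n}\le\frac4\delta(1-\delta)^nR_j .
\]
\end{lemma}

\begin{proof}
Take $j=0$ and $n\ge1$. Define $\beta_n$ and
$t_{n+1}=z(2-a_n)/(2-\rho_n)$ as if step $n$ were a momentum step. Then
$0<t_i\le z$ for $i\le n+1$, and \eqref{eq:t} gives
$\beta_i=t_i(z-t_{i+1})/(z(1-t_i))$. Put $b=(1-\delta)/(1+\delta)$. For
$0<t\le z$ and $u=1-t$,
\[
\frac{t(z-t)}{z(1-t)}=\frac{1+\delta^2-u-\delta^2/u}{1-\delta^2}\le b .
\]
Using $t_1=z$, we get
\[
\prod_{i=1}^n\beta_i
=\frac{z-t_{n+1}}{1-z}\prod_{i=2}^n\frac{t_i(z-t_i)}{z(1-t_i)}
\le\Bigl(1+\frac1\delta\Bigr)^2b^n .
\]
The logarithm of $\rho=2\beta/(1+\beta)$ is a concave function of
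$\log\beta$. Its tangent at $\beta=b$ gives
$\rho_i\le(1-\delta)(\beta_i/b)^{(1+\delta)/2}$. Therefore
$R_n/R_0\le(1+1/\delta)^{1+\delta}(1-\delta)^n$. Finally,
$1+1/\delta\le2/\delta$ and $(1+1/\delta)^\delta\le2$.
\end{proof}

\subsection{The ascent test}

A rejection discards the accumulated momentum. We show that it can happen
only after definite progress.

\begin{lemma}\label{lem:reject}
Assume that the model is linear, or that the hypotheses of
Theorem~\ref{thm:finite}(ii) hold with $c$ small. Let $k\ge1$ and let $j<k$
be the last plain step before $k$.
\begin{enumerate}[label=(\roman*)]
\item With or without the likelihood test, $\rho_k\le3/2$ and
$R_k\le R_j\le R_0$. All iterates and candidates lie in the region where
\eqref{eq:acc} holds. In particular, the free iteration has no plain step
after step $0$.
\item If step $k$ of the gain accelerator is plain, then $R_k<\frac45R_j$.
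\item If $a_i<2$ for all $i\le k$ at a level $1-\delta^2$ with
$0<\delta\le1/2$, then the gain accelerator satisfies
$R_k\le2\exp(-ck\delta/\log(1/\delta))R_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Work at level $1$, where $a_k=\rho_k$. We prove the claim by induction,
together with
\begin{equation}\label{eq:slack}
1-|\hat v_k|_1^2\ge R_k^2/R_j^2 .
\end{equation}
In a linear model both follow from \eqref{eq:exact} and $s_j=1$. Otherwise,
suppose that $x_0,\dots,x_k$ lie in the ball and that the bounds hold up to
index $k$. Then $\theta_k$ and $\theta_{k+1}$ are within
$(1+C\eps)\|x_0\|$ of $\ts$. Since $\beta_k\le3$, the candidate is within
$7(1+C\eps)\|x_0\|\le r$ of $\ts$. So step $k$ is $C\eps$-accurate, and
Lemma~\ref{lem:robust} applies with $\mu=1-\lambda$ and
$\eta=\lambda/(1-\lambda)$. It gives $\rho_{k+1}\le3/2$ and
\eqref{eq:slack} at index $k+1$. The left side of \eqref{eq:slack} is at
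most $1$, which gives the bound on $R_{k+1}$.

(ii) Suppose that $R_k\ge\frac45R_j$, and write $w=w_k$, $v=\hat v_k$,
$\beta=\beta_k$. Then $|v|_1^2\le9/25$ by \eqref{eq:slack}. Also
$\rho_k\ge4/5$, so $\beta\ge2/3$. The quadratic form $L(u)=F(Mu)$ satisfies
$L(u)\le\frac12|u|_1^2$, because $m^2/(1-m^2)\le m/(2(1-m))$.

After division by $R_k$, the errors of $\theta_k$, $\theta_{k+1}$ and
$\hat y_{k+1}$ are $M(w-v/\beta)$, $Mw$ and $M(w+v)$, up to $O(\eps)$. These
vectors have norm $O(1)$. Hence the three likelihood deficits, divided by
$R_k^2$, are $L(w-v/\beta)$, $L(w)$ and $L(w+v)$, up to $O(\eps/\lambda)$.
In a linear model there is no error term. Since $\ell(y_k)\ge\ell(\theta_k)$,
we have $\ell(\theta_{k+1})-\ell(\theta_k)\ge R_k^2$, and so
$L(w-v/\beta)-L(w)\ge1-O(\eps/\lambda)$. Therefore
\begin{align*}
L(w+v)-L(w)
&=-\beta\bigl[L(w-v/\beta)-L(w)\bigr]+\Bigl(1+\frac1\beta\Bigr)L(v)\\
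&\le-\frac23+\frac52\cdot\frac9{50}+O(\eps/\lambda)
\le-\frac15+O(\eps/\lambda).
\end{align*}
The candidate passes the test, so step $k$ is not plain.

(iii) Cut the run at its plain steps. By (ii) and Lemma~\ref{lem:rate}, a
completed stretch of length $n$ multiplies $R$ by at most
\[
\min\Bigl\{\frac45,\ \frac4\delta e^{-n\delta}\Bigr\}
\le\exp\Bigl(-\frac{cn\delta}{\log(1/\delta)}\Bigr).
\]
Here we use the first entry for $n\le2\delta^{-1}\log(4/\delta)$ and the
second for larger $n$. For the last stretch, (i) gives the same minimum
with $1$ in place of $4/5$, which costs a factor of at most $5/4$.
\end{proof}

\subsection{Comparison with other adaptive rules}

Table~\ref{tab:comparison} lists methods that set their extrapolation from
an estimate of the gap. For gradient methods, $\lambda_*$ stands for the
inverse condition number.

\begin{table}[htbp]
\centering
\caption{Guarantees for extrapolation tuned by an estimated gap.}
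\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}p{4.1cm}
>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Method}&\textbf{Information used}&\textbf{Accelerated guarantee}\\
\midrule
G-Accelerator \cite{Wang}&Spectral computation&
$1-\sqrt{\lambda_*}$ locally, given $\lambda_*$\\
Geo-Adaptive \cite{Wang}&Ratio of step lengths&
None; see Proposition~\ref{prop:geo}\\
Barr\'e et al.\ \cite{BTA}&Optimal value, gradients&
$1-c\lambda_*^{3/4}$ globally, under strong convexity\\
Cavalcanti et al.\ \cite{CLW}&Secant curvatures&
Local, with a loss in the exponent and conditions on the start\\
Hu et al.\ \cite{HPXZ}&Stacked residual norms&
Only with exact spectral radii in place of the estimator\\
\textbf{This work}&Two likelihood gains&
At most $1-\sqrt{\lambda_*}$ on every run converging to $\ts$; finite-time
and gap-free bounds\\
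\bottomrule
\end{tabularx}
\end{table}

\section{The Scalar Model: An Exact Comparison of Accelerators}
\label{sec:scalar}

Consider the linear model $T(\theta)=(1-\lambda)\theta$ on $\bbR$ with
$0<\lambda<1$, and put $\delta=\sqrt\lambda$. For the gain accelerator,
$\rho_1=1-\lambda$ and $\rho_{k+1}=(1-\lambda)/(2-\rho_k)$. Solving this
recursion gives
\[
\frac{x_k}{x_0}=\frac{2}{(1-\delta)^{-k}+(1+\delta)^{-k}} .
\]
So the rate in Theorem~\ref{thm:finite}(i) is attained. The optimal constant
momentum \eqref{eq:betastar} has a double characteristic root and gives
$x_k/x_0=(1+k\delta)(1-\delta)^k$. The method that does not know $\lambda$
is thus eventually better by a factor of order $k\delta$.

\subsection{Feedback is necessary}

The following sum rule is a Bernstein--Walsh argument, in the spirit of
Bode's sensitivity integral.

\begin{proposition}\label{prop:schedule}
Let $(b_k)$ be a bounded momentum schedule that does not depend on the
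model. Define $q_k$ by \eqref{eq:poly}, and let
$\varphi(\lambda)=\liminf_k\bigl(-k^{-1}\log|q_k(1-\lambda)|\bigr)$. If
$\varphi\ge0$ on $(0,1)$, then
\[
\int_0^1\frac{\varphi(\lambda)}{\lambda^{3/2}\sqrt{1-\lambda}}\,d\lambda
\le2\pi .
\]
In particular, $\liminf_{\lambda\to0}\varphi(\lambda)/\sqrt\lambda=0$.
\end{proposition}

\begin{proof}
Let $0<\alpha<1$. The complement of $[\alpha,1]$ has a Green function $g$
with pole at infinity and a harmonic measure $\omega$ at $0$
(see \cite{Ransford}). They satisfy
\[
g(0)=\log\frac{1+\sqrt\alpha}{1-\sqrt\alpha},\qquad
d\omega=\frac{\sqrt\alpha\,d\lambda}
{\pi\lambda\sqrt{(\lambda-\alpha)(1-\lambda)}} .
\]
The function $\log|q_k(1-\cdot)|-kg$ is subharmonic and bounded above off
$[\alpha,1]$, and $q_k(1)=1$. Hence
$-k^{-1}\int\log|q_k(1-\lambda)|\,d\omega\le g(0)$. Since the schedule is
bounded, $k^{-1}\log|q_k|$ is bounded above on $[0,1]$, uniformly in $k$.
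Fatou's lemma gives $\int\varphi\,d\omega\le g(0)$. Use
$\lambda-\alpha\le\lambda$, divide by $\sqrt\alpha$, and let $\alpha\to0$.
\end{proof}

\subsection{A slow cycle of Geo-Adaptive}

Not every feedback rule works. We take Geo-Adaptive as specified in the
four-step summary of \cite[Section~7.4]{Wang}, without the optional
clipping suggested there for practical use. In the scalar model it reads
\[
\theta_{k+1}=(1-\lambda h_k)\theta_k,\qquad
h_k=H\Bigl(\frac{|\theta_k-\theta_{k-1}|}{|\theta_{k-1}-\theta_{k-2}|}\Bigr),
\qquad H(\rho)=1+\frac1{1-\rho},
\]
with a fallback to EM if the likelihood decreases.

\begin{proposition}\label{prop:geo}
For all small $\lambda>0$ there is a nonempty open set of triples
$(\theta_0,\theta_1,\theta_2)$ from which this iteration never falls back
and $\lim_k|\theta_k|^{1/k}=1-\frac32\lambda+O(\lambda^2)$.
\end{proposition}

\begin{proof}
While $0<h_i<1/\lambda$, the likelihood increases and
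$h_k=H\bigl((1-\lambda h_{k-2})h_{k-1}/h_{k-2}\bigr)$. At $\lambda=0$ this
recursion has the two-cycle $h_\pm=(3\pm\sqrt3)/2$, since
$h_\mp/h_\pm=2\mp\sqrt3$ and $H(2\mp\sqrt3)=h_\pm$. In the variables
$\log h_k$, its linearization is
$\chi_k=A_k(\chi_{k-1}-\chi_{k-2})$. The coefficient
$A_k=\rho H'(\rho)/H(\rho)$ alternates between $A_\pm=(3\pm\sqrt3)/6$. The
two-step matrix has determinant $A_+A_-=1/6$ and trace
$A_+A_--A_+-A_-=-5/6$. Its eigenvalues are $-1/2$ and $-1/3$.

The cycle is therefore attracting. By the implicit function theorem it
persists for small $\lambda$ and moves by $O(\lambda)$. The rate follows
from $h_++h_-=3$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{The gain as a spectral measurement}

The likelihood gain is usually monitored only to decide when to stop. The
results above show that it also determines the optimal constant momentum.
It measures the error in a norm for which $\cG$ is self-adjoint, although
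neither $\Icom$ nor $\Iobs$ is ever formed. By Theorem~\ref{thm:tuning}, the
statistic $(1-\rho_k)^2$ converges to an eigenvalue of the
observed-to-complete information ratio while the iteration is being
accelerated.

\subsection{Limitations and open problems}

From an arbitrary starting point the rate is asymptotic: we do not bound
the time spent outside the region where \eqref{eq:acc} holds.
Theorem~\ref{thm:gapfree} is proved only for linear models. Its extension
to singular maximizers, such as those of overfitted mixtures, is open, as
is the case of maximizers on the boundary. We do not know whether the
factor $\log(1/\lambda)$ caused by the ascent test is necessary. The rate
$1-\sqrt{\lambda_*}$ is that of the best constant Nesterov momentum, and
for small gaps its exponent is half that of Chebyshev iteration with a
known gap. This paper contains no numerical study.

\appendix
\section{Proofs}
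\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:tuning} (Self-tuning)}

By Definition~\ref{def:alg},
$\ell(y_{k+1})\ge\ell(\theta_{k+1})=\ell(y_k)+R_k^2$.

\medskip\noindent\textbf{Part (i).}
Let $Z$ be the finite zero set of $\cE$ in the superlevel set. A run that
stops does so at a point of $Z$. Otherwise $\sum R_k^2<\infty$, and by
compactness there are $\zeta_k\in Z$ with $y_k=\zeta_k+o(1)$. Then also
$\theta_{k+1}=\zeta_k+o(1)$, and hence
\[
\zeta_{k+1}-\zeta_k=b_k(\zeta_k-\zeta_{k-1})+o(1),\qquad 0\le b_k\le3 .
\]
These differences lie in a finite set. For large $k$, each is therefore
exactly a nonnegative multiple of the previous one. So $\zeta_k$ eventually
moves monotonically along a line, and since $Z$ is finite it is eventually
constant.

\medskip\noindent\textbf{Part (ii).}
Since $y_k\to\ts$, step $k$ is $\eps_k$-accurate with $\eps_k\to0$. Let $m$
be the largest eigenvalue of $M$ for which $\pi_mw_k\not\to0$. Replacing the
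larger eigenvalues of $M$ by $0$ changes $\xi_k$ in \eqref{eq:norm} by
$o(1)$. In using \eqref{eq:norm} we may thus assume that $M\preceq mI$, and
also that $\eps_k$ is nonincreasing.

If $m=0$, then $N_k\to0$. As $g_k\ge1/2$, we get $\rho_k\to0$, which is the
claim with $\lambda=1$. From now on $0<m<1$.

\medskip\noindent\emph{Step 1: lowering the level to $m$.}
We construct $\eta_k\downarrow0$ and $\sigma_k\in(0,2]$ such that
$s_k\ge0$ at the level $z_k=m(1+\eta_k)$. Start at a large index with
$\eta_k=5$ and $\sigma_k=1$. Then $v_k$ is $0$ or $w_k-w_{k-1}$, so
$|v_k|_{z_k}^2\le(2+2\eps_k)^2/5\le1$, whatever the earlier history.

Suppose that $s_k\ge0$ and $\eps_k\le c_0m\eta_k^{3/2}$. Define $a_{k+1}$
and $\sigma_{k+1}$ at level $z_k$. Lemma~\ref{lem:robust} with $\mu=m$ gives
$a_{k+1}\le3/2$ and $|v_{k+1}|_{z_k}^2\le1-\eta_k/16$. Put
\[
\eta_{k+1}=\max\Bigl\{\eta_k\Bigl(1-\frac{\eta_k}{16}\Bigr),\
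\Bigl(\frac{\eps_{k+1}}{c_0m}\Bigr)^{2/3}\Bigr\}\le\eta_k .
\]
Since $|u|_{z_{k+1}}^2\le(\eta_k/\eta_{k+1})|u|_{z_k}^2$, we have
$s_{k+1}\ge0$ at level $z_{k+1}$, and the construction continues. The limit
$\eta$ of $\eta_k$ satisfies $\eta=\eta(1-\eta/16)$, so it is $0$.

\medskip\noindent\emph{Step 2: an almost increasing quantity.}
Write $\pi=\pi_m$ and $u^\perp=u-\pi u$. Let $K=M(mI-M)^{-1}$ on $\ker\pi$,
and let $|u|_\perp^2=\langle u^\perp,Ku^\perp\rangle$. The vectors $v_k$ are
bounded, so Step~1 gives
\[
\|\pi v_k\|^2\le\eta_k\to0,\qquad S_k:=1-|v_k|_\perp^2\ge-o(1).
\]
Put $p_k=a_{k+1}w_{k+1}$ and $\Delta_k=p_k-w_k$. By \eqref{eq:step},
$p_k=M(w_k+v_k)/m+o(1)$. Hence
\begin{equation}\label{eq:split}
\pi\Delta_k=o(1),\qquad p_k^\perp=K(v_k-\Delta_k)^\perp+o(1).
\end{equation}
As in Lemma~\ref{lem:energy}, it follows that
\[
|v_k|_\perp^2=|\Delta_k|_\perp^2+2\langle\Delta_k,p_k\rangle
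+|v_k-\Delta_k|_\perp^2+o(1),
\]
and therefore
\[
(2-a_{k+1})^2-|\Delta_k|_\perp^2\ge S_k+D_k-o(1),\qquad
D_k:=\|\Delta_k\|^2+|v_k-\Delta_k|_\perp^2 .
\]
The vector $v_{k+1}$ is $0$ or $\Delta_k/(2-a_{k+1})$. In either case
$S_{k+1}\ge a_{k+1}^2(S_k+D_k)-o(1)$. By \eqref{eq:split},
$a_{k+1}\|\pi w_{k+1}\|=\|\pi w_k\|+o(1)$. So $\Phi_k:=S_k\|\pi w_k\|^2$
satisfies
\begin{equation}\label{eq:Phi}
\Phi_{k+1}\ge\Phi_k+D_k\|\pi w_k\|^2-o(1),\qquad
-o(1)\le\Phi_k\le\|\pi w_k\|^2\le1+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: alignment with one eigenspace.}
By \eqref{eq:split} and the triangle inequality,
\[
\|w_k^\perp\|\le\|K\|^{1/2}|v_k-\Delta_k|_\perp+\|\Delta_k\|+o(1),\qquad
|v_k|_\perp\le|v_k-\Delta_k|_\perp+\|K\|^{1/2}\|\Delta_k\| .
\]
Also $1-\Phi_k\le\|w_k^\perp\|^2+|v_k|_\perp^2+o(1)$. Thus
$D_k\ge\kappa(1-\Phi_k)-o(1)$ for some $\kappa\in(0,1/2]$ depending on $M$,
and \eqref{eq:Phi} becomes
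\[
\Phi_{k+1}\ge\Phi_k+\kappa\|\pi w_k\|^2(1-\Phi_k)-o(1).
\]
By the choice of $m$, we have $\|\pi w_k\|^2\ge\alpha$ along a subsequence,
for some $\alpha\in(0,1]$. Along it $\Phi_{k+1}\ge\kappa\alpha-o(1)$, so
$\limsup\Phi_k>0$.

Along the whole sequence, $\Phi_{k+1}\ge\psi(\Phi_k)-o(1)$, where
$\psi(x)=x+\kappa x(1-x)$ is increasing on $(-\infty,3/2]$. Fix a small
$\gamma>0$. For large $k$, the sequence increases by a fixed amount whenever
$\Phi_k\in[\gamma,1-\gamma]$, and it cannot fall below $1-\gamma$ once it
has reached that value. It exceeds $\gamma$ infinitely often. Hence
$\Phi_k\to1$.

Consequently $w_k^\perp\to0$ and $|v_k|_\perp\to0$. Together with
$\pi v_k\to0$ this gives $Mv_k\to0$, and so $p_k=w_k+o(1)$. Thus
$a_{k+1}\to1$ and $w_{k+1}-w_k\to0$. By \eqref{eq:norm}, $N_k\to m$.

\medskip\noindent\emph{Step 4: the limit of the ratio.}
By Step~3 and \eqref{eq:acc},
\[
\ell(\ts)-\ell(y_k)=\frac{1+o(1)}{1-m^2}R_k^2,\qquad
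\ell(\ts)-\ell(\theta_{k+1})=\frac{m^2+o(1)}{1-m^2}R_k^2 .
\]
Since $\ell(y_{k+1})\ge\ell(\theta_{k+1})$, we get $\limsup\rho_k\le m<1$.
So the candidate is formed for all large $k$, and
\[
\hat y_{k+1}-\ts=\frac{R_k}{2-\rho_k}\bigl(mw_k+o(1)\bigr).
\]
Its likelihood deficit is that of $\theta_{k+1}$ multiplied by
$(2-\rho_k)^{-2}+o(1)$. This factor is eventually less than $1$. Hence only
finitely many steps are plain, and eventually
\[
\rho_{k+1}=\frac{m+o(1)}{2-\rho_k}.
\]
The map $\rho\mapsto m/(2-\rho)$ is a contraction of $[0,1]$ with fixed
point $1-\sqrt{1-m}$. Therefore $\rho_k\to1-\sqrt\lambda$ with
$\lambda=1-m$. The other two limits follow from $\|x_k\|/R_k\to1$ and the
definition of $\beta_k$.

\medskip\noindent\textbf{Part (iii).}
Restrict $M$ to the sum of the eigenspaces that are not orthogonal to
$x_0$, and let $m_0$ be its largest eigenvalue there. Letting
$z\downarrow m_0$ in \eqref{eq:dominate} gives $R_k\le q_k(m_0)R_0$. Hence
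\[
\|\pi_{m_0}w_k\|=\frac{q_k(m_0)\|\pi_{m_0}x_0\|}{R_k}
\ge\|\pi_{m_0}w_0\|>0,
\]
so the eigenvalue $m$ of part (ii) is $m_0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:finite} (Finite-time rate)}

By Lemma~\ref{lem:reject}(i), step $0$ is the only plain step of the free
iteration, in both parts of the theorem.

(i) Let $1-\lambda_*<z<1$. By \eqref{eq:dominate} and $t_i\le z$, we have
$R_k\le z^kR_0$. By \eqref{eq:exact}, Lemma~\ref{lem:rate} applies with
$\delta=\sqrt{1-z}$. Let $z\downarrow1-\lambda_*$ in both bounds.

(ii) By Lemma~\ref{lem:reject}(i), all steps are $C\eps$-accurate. Take
$\mu=1-\lambda$ and $z=1-\lambda/2$, so that $\lambda/2\le\eta\le1/2$.
Lemma~\ref{lem:robust} and induction give $a_k\le3/2$ for all $k$. The two
bounds are then Lemma~\ref{lem:rate} and Lemma~\ref{lem:reject}(iii) with
$\delta=\sqrt{\lambda/2}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gapfree} (Square-root law on every instance)}

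We now use a level that may lie inside the spectrum. Choose
$z=1-\delta^2$, not an eigenvalue of $M$, with
$\Lambda/4\le\delta^2\le\Lambda/2$. Write $|u|_z^2=|u|_+^2-|u|_-^2$, where
the two nonnegative parts come from the eigenvalues below and above $z$.

Put $\nu(m)=1-z/m$. Call $m\in(0,1]$ \emph{slow} if $|\nu(m)|\le\delta^2$,
that is, if $m\ge z/(2-z)$. Call all other eigenvalues \emph{fast}, and
split $u=u^{\rm s}+u^{\rm f}$ accordingly. Slow eigenvalues have
$1-m\le2\delta^2\le\Lambda$, and fast ones have $1-m\ge\delta^2$. Hence
\begin{equation}\label{eq:slowfast}
F(x_0^{\rm s})\le F_\Lambda,\qquad
\|x_0^{\rm s}\|^2\le4\delta^2F_\Lambda,\qquad
F(u^{\rm f})\le\delta^{-2}\|u^{\rm f}\|^2 .
\end{equation}

\medskip\noindent\emph{Step 1: the slow modes.}
Suppose that $a_i<2$ for all $i\le k$. Then $q_i(z)>0$ for $i\le k+1$. Put
$Y_i=q_i(m)/q_i(z)$. By \eqref{eq:poly}, for $0\le i\le k$,
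\[
(1-\nu)(Y_{i+1}-Y_i)=\nu Y_i+\tilde b_i(Y_i-Y_{i-1}),\qquad
\tilde b_i=\frac{zb_iq_{i-1}(z)}{q_{i+1}(z)}\ge0,
\]
with $Y_{-1}=Y_0=1$. By induction, $Y_{i+1}$ and $Y_{i+1}-Y_i$ are power
series in $\nu$ with nonnegative coefficients, convergent for $|\nu|<1$.
The second series has no constant term. At $\nu=\delta^2$, which is $m=1$,
both are at most $1/q_{i+1}(z)$. For slow $m$ we conclude that
\[
|q_{k+1}(m)|\le1,\qquad
|q_{k+1}(m)-t_{k+1}q_k(m)|\le|\nu(m)|/\delta^2 .
\]
Every $m>z$ is slow and has weight $1/\nu(m)$ in $|\cdot|_-^2$. With
\eqref{eq:slowfast} we obtain
\begin{equation}\label{eq:slowbounds}
F(x_{k+1}^{\rm s})\le F_\Lambda,\qquad
\|x_{k+1}^{\rm s}\|^2\le4\delta^2F_\Lambda,\qquad
|x_{k+1}-t_{k+1}x_k|_-^2\le B:=4F_\Lambda .
\end{equation}

\medskip\noindent\emph{Step 2: no sign change while the deficit is large.}
Suppose in addition that $s_k\ge0$ and $F(x_{k+1})>1000F_\Lambda$. We claim
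that $a_{k+1}\le7/4$ and $s_{k+1}\ge0$.

Write $a=a_{k+1}$ and $t=t_{k+1}$. Lemma~\ref{lem:energy} applies with
$w=w_k$, $v=v_k$ and
\[
p=\frac{x_{k+1}}{tR_k},\qquad\Delta=\frac{x_{k+1}-tx_k}{tR_k}.
\]
By \eqref{eq:slowfast} and \eqref{eq:slowbounds},
$\|x_{k+1}^{\rm f}\|^2\ge999\,\delta^2F_\Lambda\ge\|x_{k+1}^{\rm s}\|^2$.
Since $p$ lies in the range of $M$, \eqref{eq:E3} gives
\begin{equation}\label{eq:sign}
|v-\Delta|_z^2\ge\delta^2\bigl(\|p^{\rm f}\|^2-\|p^{\rm s}\|^2\bigr)\ge0 .
\end{equation}
So \eqref{eq:E1} yields $|\Delta|_+^2+a^2\le2+|\Delta|_-^2$.

Assume that $a>7/4$. Then $a^2>3$, and so $a^2-2\ge a^2/3$. Multiplying by
$(tR_k)^2$ and using $atR_k=R_{k+1}$, we get
\[
|x_{k+1}-tx_k|_+^2+\tfrac13R_{k+1}^2\le B,\qquad tR_k\le\sqrt B .
\]
At level $1$, \eqref{eq:exact} gives $\rho_{k+1}\le\sqrt2$ and
$|x_{k+1}-x_k|_1\le\sqrt2R_k$. In particular $t=\rho_{k+1}/a<5/6$. Define a
seminorm by $[u]^2=\sum_{m<z}\frac m{1-m}\|\pi_mu\|^2$. It is dominated by
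both $|u|_+$ and $|u|_1$. From
\[
(1-t)x_{k+1}=(x_{k+1}-tx_k)-t(x_{k+1}-x_k)
\]
we obtain $[x_{k+1}]\le6(1+\sqrt2)\sqrt B\le15\sqrt B$. Since
$1/(1-m^2)\le1+m/(1-m)$,
\[
F(x_{k+1})\le F_\Lambda+R_{k+1}^2+[x_{k+1}]^2
\le F_\Lambda+228B=913F_\Lambda .
\]
This is a contradiction, so $a\le7/4$. Now \eqref{eq:E2} and
\eqref{eq:sign} give $|\hat v_{k+1}|_z^2\le1$, and hence $s_{k+1}\ge0$.

\medskip\noindent\emph{Step 3: conclusion.}
If $F(x_k)\le1000F_\Lambda$, then \eqref{eq:gapfree} holds. Otherwise
$F(x_i)>1000F_\Lambda$ for all $i\le k$, because the method is monotone.
Starting from $s_0=1$, Step~2 gives $a_i\le7/4$ for all $i\le k$. By
Lemma~\ref{lem:reject}(iii),
\[
R_k\le2\exp\bigl(-ck\delta/\log(1/\delta)\bigr)R_0 .
\]
By \eqref{eq:slowfast} and \eqref{eq:slowbounds},
$F(x_k)\le F_\Lambda+\delta^{-2}R_k^2$. Together with $R_0^2\le F(x_0)$,
this proves \eqref{eq:gapfree}.

For (i), take $\Lambda=1/N$ and note that
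$F(M^Nx_0)\ge(1-1/N)^{2N}F_\Lambda\ge F_\Lambda/16$. For (ii), Markov's
inequality for polynomials gives $|q'|\le2n^2$ on $[0,1]$. With
$\Lambda=1/(4n^2)$ we therefore have $q\ge1/2$ on $[1-\Lambda,1]$, and
$F(q(M)x_0)\ge F_\Lambda/4$. In both cases the stated lower bound on $k$
makes the last term of \eqref{eq:gapfree} at most
$\tau F(x_0)$.\hfill$\square$

\end{document}
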